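# Instance-Optimal Perfect Sampling with an Unknown Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a model whose high-dimensional parameters can be simulated for any fixed value of the hyperparameters. We study how many of these local samples are needed for one exact draw from the joint posterior. Efficient samplers are usually tuned with the marginal likelihood, which is unknown. We prove that this knowledge is worth at most a logarithmic factor. If any exact sampler, even one designed with full knowledge of the posterior, succeeds with probability 1/2 from $N$ local samples, then a single untuned sampler needs $O(N\log N)$ samples at the same locations on average. The result is non-asymptotic and requires no smoothness, compactness or mixing. We also obtain a closed-form sampler from the Alexandrov–Fenchel inequality, along with a functional estimator of the marginal likelihood that is exactly unbiased up to a constant. We bound the cost of exact sampling on fixed and dense grids without reference to the spectral gap of the Gibbs sampler. On a fixed grid the bound is optimal up to a logarithm for the worst prior, even among approximate samplers.

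**Keywords:** perfect simulation, umbrella sampling, Gibbs sampler, permanents, oracle inequalities

**MSC2020 subject classifications:** Primary 65C05; Secondary 62F15, 15A15

## 1 Introduction

This article concerns Bayesian computation when the parameters $\theta$ are easy to simulate given the hyperparameters $\lambda$, but the pair is not. We call a draw from $p(\theta\mid y,\lambda)$ a *local sample*. The obstacle is the marginal likelihood $\lambda\mapsto p(y\mid\lambda)$, which is intractable and may have well-separated modes. We ask how many local samples it takes to produce one draw from $p(\lambda,\theta\mid y)$ with no error at all.

One way to use local samples is the Gibbs sampler. On a grid it can be made exact by the methods of Lovász and Winkler (1995) or Propp and Wilson (1998). Their cost is governed by hitting times, which can be exponential in the depth of the valleys of the log marginal likelihood.

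A second way is to stratify in $\lambda$, as in the estimator of Vardi (1985) and the eigenvector method for umbrella sampling (EMUS) of Thiede et al. (2016). Papaspiliopoulos, Stumpf-Fétizon and Weare (2026), henceforth PSW, show that EMUS and the Gibbs sampler solve the same eigenproblem. They extend EMUS to an estimator of the whole marginal likelihood and prove its consistency on fixed and dense grids. Stratification can be insensitive to the spectral gap, but it returns an approximation.

A third way is to reweight the Gibbs sampler so that it crosses the valleys, as in simulated tempering. The right weights depend on the marginal likelihood, so one must estimate it before sampling efficiently.

Our main result removes this circularity for every model and every form of tuning at once. Fix a sequence of simulation points $\lambda_1,\lambda_2,\dots$, with repetitions allowed. Let $N^*$ be the least $N$ at which the best procedure, given local samples at the first $N$ points, returns an exact draw with probability 1/2 and otherwise reports failure. That procedure may be chosen by an oracle who knows the posterior, provided it stays exact when the oracle is wrong. Theorem 3 gives one perfect sampler, with no tuning, whose expected number of local samples is
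$$O\big(N^*\log(2N^*)\big)$$
on every instance. The constant is absolute. In particular, it does not depend on the dimensions or on the number of unknown normalizing constants.

Section 2 identifies exact sampling with a division problem for permanents. Section 3 gives a closed-form solution, which has the shape of the functional estimator of PSW. Section 4 proves the main result. Section 5 bounds the required sample size in the two regimes of PSW. Throughout, cost means the number of local samples.

## 2 Exact samplers

### 2.1 The local sampling model

Let $\Theta$ be a standard Borel space with a $\sigma$-finite measure $d\theta$, and let $p(d\lambda)$ be a prior on $\Lambda$. The local densities are
$$\pi_\lambda(\theta)=\frac{\psi_\lambda(\theta)\nu(\theta)}{z(\lambda)},\qquad z(\lambda)=\int\psi_\lambda\,\nu\,d\theta,$$
where $\psi_\lambda\ge0$ is known and $\nu>0$ does not depend on $\lambda$. Typically $\psi_\lambda(\theta)=p(\theta\mid\lambda)$ and $\nu(\theta)=p(y\mid\theta)$, so that $z$ is the marginal likelihood. A likelihood that involves $\lambda$ is absorbed into $\psi_\lambda$. Put
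$$\bar\psi=\int\psi_\lambda\,p(d\lambda),\qquad \bar z=\int\bar\psi\,\nu\,d\theta,\qquad \bar\pi=\bar\psi\nu/\bar z .$$
The joint posterior $\pi$ is obtained by drawing $\theta\sim\bar\pi$ and then $\lambda$ from the known law $\psi_\lambda(\theta)p(d\lambda)/\bar\psi(\theta)$.

The Gibbs sampler, tempering, EMUS and the Vardi estimator all use $\nu$ only through the local samples, since it cancels from their weights. Following Kong et al. (2003), we formalize this by treating $\nu$ as unknown. Let $\mathcal M$ be the set of positive functions $\nu$ for which $\bar z$ and all $z(\lambda)$ lie in $(0,\infty)$. Our only standing assumption is
$$(NonDeg)\qquad \bar\pi\text{ is not a point mass.}$$

A *design* is a list $\alpha=(\lambda_1,\dots,\lambda_N)$. A *sampler* for $\alpha$ is a randomized map that receives independent $\theta_i\sim\pi_{\lambda_i}$ and returns a point of $\Lambda\times\Theta$ or fails. It is *exact* if
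$$\mathbb P_\nu(\text{output}\in B)=c(\nu)\,\pi(B)\qquad\text{for all }B\text{ and all }\nu\in\mathcal M .$$
Here $\pi$ is the posterior under $\nu$, and $c(\nu)$ is the success probability. The oracle benchmark is
$$c^*(\alpha;\nu)=\sup\{c(\nu):\text{ exact samplers for }\alpha\}.$$

**Remark 1.** The supremum is taken after $\nu$ is fixed, so a competitor may have the true marginal likelihood built into it. The class contains every sequential perfect sampler whose output is independent of its numbers of calls, stopped when it exceeds the budget $\alpha$. This is interruptibility in the sense of Fill (1998). Rejection sampling and cycle popping are examples.

### 2.2 Connection to a division problem

For a tuple $X$ we write $X+x$ and $X-\theta_i$ for the insertion and deletion of a point. For symmetric functions $f$ and $g$ of $a$ and $b$ points, define
$$(f*g)(X)=\sum_{|S|=a}f(X_S)\,g(X_{S^c}),\qquad \langle f\rangle=\frac1{a!}\int f(\theta_1,\dots,\theta_a)\prod_i\nu(\theta_i)\,d\theta_i,$$
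where $S$ runs over subsets of the $a+b$ indices. The product $*$ is commutative and associative, and $\langle f*g\rangle=\langle f\rangle\langle g\rangle$. The function
$$P_\alpha=\psi_{\lambda_1}*\cdots*\psi_{\lambda_N}$$
is the permanent of the matrix $(\psi_{\lambda_\ell}(\theta_i))$. A symmetric function $G$ of the local samples has expectation $\langle GP_\alpha\rangle/\langle P_\alpha\rangle$.

We call a symmetric function $C\ge0$ of $N-1$ points a *quotient* for $\alpha$ if
$$\bar\psi*C\le P_\alpha\quad\text{almost everywhere.}\tag{1}$$
This condition does not involve $\nu$. We use the convention $0/0=0$.

**Proposition 1.**

(a) *Let $C$ be a quotient. Select $\theta_i$ from the local samples $X$ with probability*
$$s_i=\frac{\bar\psi(\theta_i)\,C(X-\theta_i)}{P_\alpha(X)},\tag{2}$$
*and draw $\lambda$ given $\theta_i$. Fail with the remaining probability. This sampler is exact, and $c(\nu)=\bar z\,\langle C\rangle/\langle P_\alpha\rangle$.*

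(b) *For every exact sampler there is a quotient with the same success probability at every $\nu\in\mathcal M$.*

*Proof.* By (1), $\sum_is_i\le1$. For bounded $\phi$,
$$\mathbb E\sum_is_i\phi(\theta_i)=\frac{\langle(\phi\bar\psi)*C\rangle}{\langle P_\alpha\rangle}=\bar\pi(\phi)\,\frac{\bar z\langle C\rangle}{\langle P_\alpha\rangle}.$$
This proves (a). Part (b) is proved in Appendix A. ∎

### 2.3 Related perfect samplers and estimators

The closest earlier work is Fotakis, Kalavasis and Tzamos (2022), who sample a finite distribution exactly from pairwise comparisons. They learn the distribution, flatten a Markov chain, couple from the past, and undo the flattening by rejection. Their cost is polynomial even for multimodal targets, but it is not shown to be optimal. A footnote of theirs derives a three-point sampler from the identity $(a+b)(b+c)=b(a+b+c)+ac$, which is an instance of (1). Polynomials with nonnegative coefficients also underlie the rational Bernoulli factories of Mossel and Peres (2005). Göbel et al. (2024) turn rapidly mixing chains into perfect samplers, at a cost governed by the inverse spectral gap.

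For estimation, Lee, Santana-Gijzen and Weare (2026) prove finite-sample bounds for EMUS under regularity conditions. Micaletto (2026) expresses the asymptotic variance of the Vardi estimator through the effective resistances that appear in Section 5. In these works the sample size grows as the tolerated error shrinks. Summing over all assignments of samples to hyperparameters, as $P_\alpha$ does, is familiar from infinite swapping (Dupuis et al., 2012).

## 3 A closed-form functional estimator

We use the Alexandrov–Fenchel inequality for permanents (see van Lint, 1981). For nonnegative columns $a,b$ and a nonnegative $N\times(N-2)$ matrix $M$,
$$\operatorname{per}(a,b,M)^2\ge\operatorname{per}(a,a,M)\operatorname{per}(b,b,M).\tag{3}$$

**Theorem 1.** *For every design, the function*
$$C(Y)=\left(\sum_{x\in Y}\frac{\bar\psi(x)}{P_\alpha(Y+x)}+\operatorname*{ess\,sup}_{x\in\Theta}\frac{\bar\psi(x)}{P_\alpha(Y+x)}\right)^{-1}\tag{4}$$
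*is a quotient, where $1/\infty=0$.*

*Proof.* For almost every $X$, each $\theta_i$ obeys the essential supremum attached to $X-\theta_i$. Then $\bar\psi(\theta_i)C(X-\theta_i)\le P_\alpha(X)$, which settles the case $P_\alpha(X)=0$.

Otherwise define $s_i$ by (2) and let $I=\{i:s_i>0\}$. For $i,j\in I$ put
$$A_{ij}=\frac{\bar\psi(\theta_j)\,P_\alpha(X)}{\bar\psi(\theta_i)\,P_\alpha(X-\theta_i+\theta_j)} .$$
By (4), $1/s_i\ge\sum_{j\in I}A_{ij}$, with the supremum accounting for $j=i$. By (3), $A_{ij}A_{ji}\ge1$. Therefore
$$\sum_{i\in I}s_i\ \ge\ \frac12\sum_{i,j\in I}\big(s_i^2A_{ij}+s_j^2A_{ji}\big)\ \ge\ \Big(\sum_{i\in I}s_i\Big)^2 .$$
Hence $\sum_is_i\le1$, which is (1). ∎

The last step is a known inequality for reciprocal matrices (Stein and Mizzi, 2007). For a single grid point, (4) reduces to the minorization of iterated importance resampling; compare Andrieu, Lee and Vihola (2018).

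Expanding the permanent along one column gives
$$P_\alpha(Y+x)=\sum_{\ell=1}^N\psi_{\lambda_\ell}(x)\,P_{\alpha-\ell}(Y),\tag{5}$$
where $\alpha-\ell$ is the design with one copy of $\lambda_\ell$ removed. Thus $s_i$ is a self-normalized importance weight against a mixture of the local densities, as in EMUS. The mixture coefficients are computed with $\theta_i$ left out. By Proposition 1, the functional estimator
$$\widehat u(\lambda)=\sum_is_i\,\frac{\psi_\lambda(\theta_i)}{\bar\psi(\theta_i)}$$
satisfies $\int\widehat u\,dp\le1$, and
$$\mathbb E\,\widehat u(\lambda)=c(\nu)\,\frac{z(\lambda)}{\bar z}\qquad\text{for }p\text{-almost every }\lambda .$$
It is therefore unbiased for the marginal likelihood up to a constant, on and off the grid, at every sample size.

## 4 Optimality theory

We now compete with all exact samplers. The idea is to take the pointwise supremum of all their quotients. This can violate (1), because the maximizer may change with the point that is left out. We therefore weight each quotient by how well it performs on further blocks of samples. On any one data set only $n$ maximizers matter, one for each sample, and this is why $O(\log n)$ blocks suffice.

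**Theorem 2.** *Let $\alpha_0,\dots,\alpha_k$, $k\ge1$, be any designs, of total size $n$. There is an exact sampler for their union such that, for all $\nu\in\mathcal M$ simultaneously,*
$$c(\nu)\ \ge\ c^*(\alpha_0;\nu)\left(\frac1k\sum_{t=1}^kc^*(\alpha_t;\nu)-\varepsilon\right),\qquad\varepsilon=\sqrt{\frac{\log n}{2k}} .\tag{6}$$

The proof uses the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Suppose that at most $n$ experts receive gains $g_t(j)\in[0,1]$ in rounds $t=1,\dots,k$. There are probability vectors $h_t$, depending only on the gains before round $t$, such that for every sequence of gains and every expert $i$,
$$\frac1k\sum_tg_t(i)-\varepsilon\ \le\ \frac1k\sum_t\sum_jh_t(j)\,g_t(j).\tag{7}$$

*Proof.* Write $P_t=P_{\alpha_t}$ and $P=P_0*\cdots*P_k$. By convention, an empty design has $P_t=1$ and only the zero quotient.

*Step 1: construction.* Fix $\nu_0\in\mathcal M$. As $C$ ranges over the quotients for $\alpha_t$, the functions $(\bar\psi*C)/P_t$ take values in $[0,1]$. They lie in the $L^1$ space of the sampling law under $\nu_0$, which is separable, so they have a countable dense subset. The sampling laws for different $\nu$ are equivalent. By bounded convergence and Proposition 1(b), this subset approaches $c^*(\alpha_t;\nu)$ for every $\nu$.

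Enumerate all tuples from these subsets as $(C_0^m,\dots,C_k^m)$, $m\ge1$, and define
$$F_m=C_0^m*\left(\frac1k\sum_{t=1}^k\bar\psi*C_t^m*P_{-t}\ -\ \varepsilon\,P_1*\cdots*P_k\right),\qquad F=\sup_m\,(F_m\vee0).$$
Here $P_{-t}$ is the $*$-product of $P_1,\dots,P_k$ with $P_t$ omitted. If $c_t^m(\nu)$ denotes the success probability of $C_t^m$, then
$$\frac{\bar z\langle F\rangle}{\langle P\rangle}\ \ge\ \frac{\bar z\langle F_m\rangle}{\langle P\rangle}=c_0^m(\nu)\Big(\frac1k\sum_tc_t^m(\nu)-\varepsilon\Big).$$
So (6) follows from Proposition 1(a) once we show that $\bar\psi*F\le P$. By monotone convergence we may restrict $m$ to a finite set.

*Step 2: a random partition.* Fix $X=(\theta_1,\dots,\theta_n)$. Outside a null set, all the inequalities $\bar\psi*C_t^m\le P_t$ hold on all sub-tuples of $X$. If $P(X)=0$, they force every term of $(\bar\psi*F)(X)$ to vanish.

Suppose $P(X)>0$. Partition the indices at random into blocks $X_0,\dots,X_k$, with probability $\prod_tP_t(X_t)/P(X)$. Expectations in the rest of the proof refer to this partition only. Put
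$$e_t^m(i)=\mathbf 1\{i\in X_t\}\,\frac{\bar\psi(\theta_i)\,C_t^m(X_t-\theta_i)}{P_t(X_t)},\qquad g_t^m=\sum_ie_t^m(i)\in[0,1].$$
These are the probabilities that the $m$th sampler on block $t$ selects $i$, and that it succeeds. Expanding the products gives
$$\frac{\bar\psi(\theta_i)\,F_m(X-\theta_i)}{P(X)}=\mathbb E\Big[e_0^m(i)\Big(\frac1k\sum_{t=1}^kg_t^m-\varepsilon\Big)\Big].\tag{8}$$

*Step 3: exchanging two outputs.* Let $\mathcal F_t$ be generated by the blocks other than $X_0$ and $X_t$. It determines $W=X_0\cup X_t$. For all $m,m'$ and $i$,
$$\mathbb E\big[e_0^m(i)\,g_t^{m'}\mid\mathcal F_t\big]=\mathbb E\big[g_0^m\,e_t^{m'}(i)\mid\mathcal F_t\big].\tag{9}$$
Indeed, both sides vanish if $i\notin W$. Otherwise, since $*$ is commutative, both equal
$$\frac{\bar\psi(\theta_i)\,(C_0^m*\bar\psi*C_t^{m'})(W-\theta_i)}{(P_0*P_t)(W)} .$$

*Step 4: aggregation.* Let $I=\{i:F(X-\theta_i)>0\}$, and for $i\in I$ let $m_i$ attain the maximum in $F(X-\theta_i)$. These indices depend on $X$ but not on the partition. Apply (7) to the experts $j\in I$ with gains $g_t^{m_j}$. The weights $h_t$ depend on $X_1,\dots,X_{t-1}$, so they are $\mathcal F_t$-measurable. Using (8) and (7), then (9), then $g_0^{m_i}\le1$, we obtain
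$$\begin{aligned}
\frac{(\bar\psi*F)(X)}{P(X)}
&\le\frac1k\sum_t\sum_{i,j\in I}\mathbb E\big[h_t(j)\,e_0^{m_i}(i)\,g_t^{m_j}\big]\\
&=\frac1k\sum_t\sum_{i,j\in I}\mathbb E\big[h_t(j)\,g_0^{m_i}\,e_t^{m_j}(i)\big]\\
&\le\frac1k\sum_t\sum_{j\in I}\mathbb E\big[h_t(j)\,g_t^{m_j}\big]\ \le\ 1 .
\end{aligned}$$
Thus $F$ is a quotient. ∎

Doubling the budget now gives the main result. For a sequence $\lambda_1,\lambda_2,\dots$, let
$$N^*(\nu)=\min\{N:\ c^*((\lambda_1,\dots,\lambda_N);\nu)\ge1/2\}.$$
The sequence may cycle through a fixed grid or become dense in $\Lambda$.

**Theorem 3.** *There is an algorithm, depending only on $\psi$, $p$ and the sequence, with the following property. For every $\nu\in\mathcal M$ with $N^*(\nu)<\infty$, it halts almost surely and returns a draw from $\pi$ that is independent of its running time. Its expected number of local samples is at most*
$$A\,N^*(\nu)\log\big(2N^*(\nu)\big),$$
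*where $A$ is an absolute constant.*

*Proof.* At stage $r=0,1,\dots$, set $N=2^r$ and $k=\lceil16\log N\rceil+70$. Apply Theorem 2 with every block equal to $(\lambda_1,\dots,\lambda_N)$. Make up to eleven independent attempts per stage, and stop at the first success. Whichever attempt succeeds first, its output has law $\pi$.

Since $k\ge8\log((k+1)N)$, we have $\varepsilon\le1/4$. The benchmark $c^*$ is nondecreasing in $N$, because a sampler can ignore inputs. For $N\ge N^*$, each attempt therefore succeeds with probability at least $1/8$, and the stage fails with probability at most $(7/8)^{11}<1/4$. Stage $r$ uses $O(2^r(r+1))$ samples, and summing over the stages gives the bound. ∎

## 5 Sample size theory

### 5.1 Fixed-grid sample size

Suppose that the design has $N_\ell\ge1$ samples from each of $\pi_1,\dots,\pi_L$, with $L\ge2$. The prior may still be continuous. Let $m=\sum_\ell N_\ell\pi_\ell$.

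Consider the Gibbs sampler that, from $i$, draws $\theta\sim\pi_i$ and moves to $j$ with probability $N_j\pi_j(\theta)/m(\theta)$. We call it the *flattened chain*, and use it only in the analysis. It is reversible with respect to $(N_\ell)$, with conductances
$$O_{ij}=\int\frac{N_i\pi_i\,N_j\pi_j}{m}\,d\theta .$$
Let $Q_{ij}$ be the probability that it visits $j$ before returning to $i$. These are the escape probabilities of Theorem 1 in PSW, computed after flattening. Define
$$R=\max_{i\ne j}\frac1{N_iQ_{ij}},\qquad\kappa=\operatorname*{ess\,sup}\frac{\bar\pi}{m}.$$
The constant $R$ is the largest effective resistance of the network. It depends on how the local densities overlap, and not on the prior or the heights of the marginal likelihood. The constant $\kappa$ measures how well the design covers the target.

**Theorem 4.** *Let $0<\delta\le1/4$ and assume*
$$(Overlap)\qquad R\le\frac{\delta^2}{288\log(L/\delta)} .$$
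*Then the sampler of Theorem 1 has $c(\nu)\ge(1-4\delta)/(1+\kappa)$.*

*Proof.* Rescaling $\bar\psi$ or any $\psi_{\lambda_\ell}$ leaves the $s_i$ unchanged, so we may take all normalizing constants equal to 1. Let $Y$ be sampled from the design $\alpha-1$, and let $G$ be the event that
$$P_{\alpha-\ell}(Y)\ge(1-2\delta)P_{\alpha-1}(Y)\quad\text{for all }\ell .$$
Lemma 1 in Appendix B and a union bound give $\mathbb P(G^c)\le\delta^{-1}L^2e^{-\delta^2/(144R)}\le\delta$.

On $G$, (5) gives $P_\alpha(Y+x)\ge(1-2\delta)P_{\alpha-1}(Y)\,m(x)/\nu(x)$ for every $x$. Hence
$$C(Y)\ge(1-2\delta)\frac{P_{\alpha-1}(Y)}{D},\qquad D=\kappa+\sum_{x\in Y}\frac{\bar\pi(x)}{m(x)} .$$
Since $\mathbb ED\le1+\kappa$, Proposition 1 and the Cauchy–Schwarz inequality yield
$$c(\nu)\ge(1-2\delta)\,\mathbb E\Big[\frac{\mathbf 1_G}{D}\Big]\ge\frac{(1-2\delta)(1-\delta)^2}{1+\kappa}\ge\frac{1-4\delta}{1+\kappa}.\qquad∎$$

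Both constants are needed. The sampler of Proposition 1 selects one of its inputs, so $c(\nu)\bar\pi\le m$ and $c^*\le1/\kappa$. The next result, proved in Appendix C, shows that $R$ must be bounded even for samplers that are approximate or not interruptible.

**Theorem 5.** *Suppose that $50\le R<\infty$ under $\nu$. There are a prior on two grid points and a $\nu'\in\mathcal M$ with the following property. Any algorithm that samples only on the grid, with on average at most $N_\ell$ calls at the $\ell$th point under $\nu$, has total variation error above $1/20$ under $\nu$ or under $\nu'$.*

Let $R_1$ and $\kappa_1$ be the constants for one sample per grid point. With $K$ samples per point, $R=R_1/K$ and $\kappa=\kappa_1/K$. Doubling $K$ until the closed-form sampler succeeds therefore costs
$$O\big(L(R_1\log L+\kappa_1)\big)\tag{10}$$
local samples on average. Every prior on the grid has $\kappa_1\le1$. By Theorem 5, for each model and with equal allocation, (10) is then optimal for the worst prior up to the factor $\log L$.

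**Example 1.** For $v\in\mathbb R^L$ let $h_v=\sum_\ell v_\ell N_\ell\pi_\ell/m$. Writing a variance as a sum over pairs gives
$$\mathcal E(v):=\sum_{i<j}O_{ij}(v_i-v_j)^2=\sum_\ell N_\ell\,\pi_\ell\big((h_v-v_\ell)^2\big).\tag{11}$$
By Dirichlet's principle (Lyons and Peres, 2016, Chapter 2), $N_iQ_{ij}$ is the minimum of $\mathcal E(v)$ subject to $v_i=1$ and $v_j=0$.

Suppose that $\int\pi_\ell\wedge\pi_{\ell+1}\ge a$ for consecutive grid points, and take $N_\ell=1$. Then (11) gives $\mathcal E(v)\ge\frac a4\sum_\ell(v_\ell-v_{\ell+1})^2$, so $R_1\le4L/a$. For any prior on the grid, an exact draw costs $O(a^{-1}L^2\log L)$ local samples, however small the spectral gap of the Gibbs sampler is.

The bimodal path example of Fotakis et al. (2022) has $a\ge1/3$ and $\kappa_1\le3$, so it costs $O(L^2\log L)$. Their theorem gives $\widetilde O(L^5)$, which they note can be lowered by a factor $L$.

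### 5.2 Dense-grid sample size

We now allow a single sample at each of $n$ distinct points. Here Theorem 2 lets us argue as though the marginal likelihood, and the scale on which $\pi_\lambda$ varies, were known.

Set $k=\lceil32\log n\rceil$. Assign each point independently and uniformly to one of $k+1$ blocks, and apply the sampler of Theorem 2. The result is exact for every design.

**Theorem 6.** *Suppose that under $\nu$ there are disjoint sets $A_1,\dots,A_L$ of design indices, $L\ge2$, with*
$$(Cell)\qquad\int\min_{i\in A_\ell}\pi_{\lambda_i}\,d\theta\ge\frac12,\qquad\ell=1,\dots,L .$$
*Let $R_1$ and $\kappa_1$ be computed from the normalized minima. There is an absolute constant $A$ such that $c(\nu)\ge1/2$ whenever*
$$\min_\ell|A_\ell|\ge A\,(R_1\log L+\kappa_1)\log n .$$

*Proof.* Put $\psi_\ell^-=\min_{i\in A_\ell}\psi_{\lambda_i}/z(\lambda_i)$, with $z$ evaluated at the given $\nu$. Since $R_1\ge1$, we can choose $K=O(R_1\log L+\kappa_1)$ with two properties. First, $Le^{-K/4}\le1/16$. Second, Theorem 4 gives success probability at least $15/16$ with $K$ samples from each normalized minimum.

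Consider the following sampler on block $t$. Retain $\theta_i$, $i\in A_\ell$, with probability $z(\lambda_i)\psi_\ell^-(\theta_i)/\psi_{\lambda_i}(\theta_i)$. Fail if some cell has fewer than $K$ retained samples. Otherwise apply Theorem 1, with the functions $\psi_\ell^-$, to the first $K$ retained samples of each cell. Under any $\nu'\in\mathcal M$, given which samples are retained, they are independent with densities proportional to $\psi_\ell^-\nu'$. So this sampler is exact.

Under $\nu$, averaging also over the assignment to blocks, the number retained in cell $\ell$ is binomial. Its mean is at least $|A_\ell|/(2k+2)\ge2K$ if $A$ is large enough. By Chernoff's bound, it falls below $K$ with probability at most $e^{-K/4}$. Hence $\mathbb E\,c^*(\alpha_t;\nu)\ge7/8$ for each $t$.

Finally, $\varepsilon\le1/8$ and $xy\ge x+y-1$ on $[0,1]^2$. So (6) gives $c(\nu)\ge\frac78+\frac78-1-\frac18>\frac12$. ∎

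The sampler does not know the cells, so the theorem applies with the most favourable choice of them.

## 6 Discussion

Local samples can be turned into exact posterior draws almost as efficiently without the marginal likelihood as with it. This holds separately for each model, prior and design. The cost is controlled by the overlap of the local densities, so the robustness of stratification is compatible with exact output.

The results have three limitations.

First, they count local samples and not arithmetic. The sampler of Theorem 2 is defined by a supremum, and we give no efficient way to evaluate it. The permanents in (4) are coefficients of $\prod_i\sum_\ell x_\ell\psi_{\lambda_\ell}(\theta_i)$, up to factorials, so for fixed $L$ they can be computed in polynomial time. In general they can be approximated in polynomial time (Jerrum, Sinclair and Vigoda, 2004), which introduces a controlled error but needs no further local samples.

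Second, the comparison in Theorem 3 is with interruptible samplers that use the same sequence of points. It does not choose the design. For other samplers we have only the worst-prior bound of Theorem 5. We do not know whether the logarithm in Theorem 3 is necessary.

Third, perfect sampling requires exact local samples. The estimator $\widehat u$ needs less. Along any ergodic chain with invariant law $\prod_i\pi_{\lambda_i}$, such as replica exchange, its time average converges to $c(\nu)z/\bar z$. If $c(\nu)>0$, one replica per grid point thus gives a consistent estimator after normalization.

## A Appendix for the division problem

*Proof of Proposition 1(b).* Run the sampler under a fixed $\nu\in\mathcal M$. Let $X$ be the multiset of inputs, $S$ the event of success, and $\theta$ the parameter returned. Independently, draw $\theta'\sim\bar\pi$.

Let $f$ be measurable and bounded away from $0$ and $\infty$. Then $f\nu\in\mathcal M$, and the likelihood ratio of the inputs under $f\nu$ and $\nu$ is proportional to $\prod_{x\in X}f(x)$. Exactness under $f\nu$ gives a number $a(f)$ such that
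$$\mathbb E\Big[\prod_{x\in X}f(x);\ S,\ \theta\in B\Big]=a(f)\,\bar\pi(f\mathbf 1_B)\quad\text{for all }B.$$
It follows that
$$\mathbb E\Big[\prod_{x\in X+\theta'}f(x);\ S,\ \theta\in B,\ \theta'\in B'\Big]=a(f)\,\bar\pi(f\mathbf 1_B)\,\bar\pi(f\mathbf 1_{B'}),$$
which is symmetric in $B$ and $B'$. Laplace functionals determine finite measures on multisets. Hence, on $S$, the triples $(X+\theta',\theta,\theta')$ and $(X+\theta',\theta',\theta)$ have the same law.

In particular, $\theta\in X+\theta'$ almost surely on $S$. By (NonDeg), $\theta'\ne\theta$ has positive probability given $(X,\theta)$, so in fact $\theta\in X$ almost surely on $S$. The multiset $Y=X-\theta=(X+\theta')-\theta-\theta'$ is unchanged by the exchange of $\theta$ and $\theta'$. So $(Y,\theta)$ has the law of $(Y,\theta')$ on $S$, and $Y$ is independent of $\theta$ given success.

Being a sub-multiset of $X$, $Y$ has an absolutely continuous law. We may therefore define a symmetric $C\ge0$ by
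$$\mathbb E[G(Y);S]=\bar z\langle GC\rangle/\langle P_\alpha\rangle\quad\text{for all bounded symmetric }G.$$
By independence, $\mathbb E[G(X);S]=\langle G\,(\bar\psi*C)\rangle/\langle P_\alpha\rangle$ for symmetric functions $G$ of $N$ points. Thus $(\bar\psi*C)(X)=P_\alpha(X)\,\mathbb P(S\mid X)$ almost everywhere, and $C$ is a quotient.

Given $X$, an assignment $\sigma$ of its points to the design has probability proportional to $\prod_i\psi_{\lambda_i}(\theta_{\sigma(i)})$. So $\mathbb P(S\mid X)$ is the same for all $\nu$, and the two samplers have equal success probabilities throughout $\mathcal M$. ∎

## B Appendix for fixed-grid sample size

The lemma says that an unlabelled sample reveals little about which grid point is one draw short. The proof reverses a path of samples, a device also used in the linked importance sampling of Neal (2005). Let $\mu_j$ be the law of the multiset sampled from $\alpha-j$, and take all normalizing constants equal to 1.

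**Lemma 1.** *If $0<\delta\le1/4$, $R\le\delta/12$ and $i\ne j$, then*
$$\mu_j\big(P_{\alpha-i}<(1-2\delta)P_{\alpha-j}\big)\le\delta^{-1}L\,e^{-\delta^2/(144R)}.$$

*Proof.* Give each grid point an infinite stack of independent local samples, from which the flattened chain reads. An *excursion* starts at $i$ or $j$ and ends on its next visit to $\{i,j\}$. It is a *loop* if it ends where it started, and a *crossing* otherwise. Let $n_\ell=\lfloor N_\ell/2\rfloor$. Since $N_\ell\ge1/R\ge48$, we have $n_\ell\ge N_\ell/3$.

In experiment I, run $n_i$ excursions from $i$ and $n_j-1$ from $j$. In experiment II, run $n_i-1$ from $i$ and $n_j$ from $j$. In both, then read $N_i-n_i$ further samples at $i$ and $N_j-n_j$ at $j$, and read every other stack $\ell$ to depth $N_\ell$. We say that *overflow* occurs if the excursions have already read beyond that depth for some $\ell$. Without overflow, the samples read are exactly the initial stack entries prescribed by $\alpha-j$ in experiment I, and by $\alpha-i$ in experiment II.

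*Comparing the experiments.* Let $(a,b)$ denote the outcome with $n_i-a$ loops at $i$, $n_j-b$ loops at $j$, and $a+b-1$ crossings.

- In experiment I, $a\sim\mathrm{Bin}(n_i,Q_{ij})$ and $b-1\sim\mathrm{Bin}(n_j-1,Q_{ji})$ are independent.
- In experiment II, $a-1\sim\mathrm{Bin}(n_i-1,Q_{ij})$ and $b\sim\mathrm{Bin}(n_j,Q_{ji})$ are independent.

The weight $N_\ell\pi_\ell(\theta)N_{\ell'}\pi_{\ell'}(\theta)/m(\theta)$ of a step is symmetric in $\ell$ and $\ell'$. So a reversed crossing from $i$ to $j$, including its values of $\theta$, has the law of a crossing from $j$ to $i$. Reversal preserves both the samples used and the visits to the other grid points. Given $(a,b)$, the multiset read and the overflow indicator therefore have the same joint law in the two experiments.

Put $t_i=n_iQ_{ij}$ and $t_j=n_jQ_{ji}$. Both are at least $1/(3R)\ge4/\delta$. The probability of $(a,b)$ in experiment II, divided by its probability in experiment I, is $(a/t_i)(t_j/b)$. This is at least $1-\delta$ unless $a<(1-\delta/2)t_i$ or $b-1>(1+\delta/4)t_j$. By Chernoff's bounds, each of these events has probability at most $e^{-\delta^2/(144R)}$ in experiment I.

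*Bounding overflow.* Fix $\ell\notin\{i,j\}$, and let $V$ be the number of visits to $\ell$ in one excursion. Given $V>0$, it is geometric with mean $g\le1/Q_{\ell i}\le N_\ell R$. Choose $s$ with $1-e^{-s}=1/(4N_\ell R)$. Then $\mathbb E[e^{sV}\mid V>0]=(1-g/(4N_\ell R))^{-1}$, which gives
$$\mathbb Ee^{sV}\le1+\frac{\mathbb EV}{3N_\ell R}.$$
Stationarity gives $N_i\mathbb E_iV+N_j\mathbb E_jV=N_\ell$, so the total number of visits has mean at most $N_\ell/2$. Since $sN_\ell\ge1/(4R)$, Markov's inequality bounds the probability of overflow at $\ell$ by $e^{1/(6R)-1/(4R)}=e^{-1/(12R)}$.

*Conclusion.* The exceptional events have total probability at most $\eta=Le^{-\delta^2/(144R)}$ in experiment I. Hence $\mu_i(E)\ge(1-\delta)(\mu_j(E)-\eta)$ for every event $E$. The event in the lemma also satisfies $\mu_i(E)\le(1-2\delta)\mu_j(E)$. Together these give $\mu_j(E)\le\eta/\delta$. ∎

## C Appendix for the lower bound

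*Proof of Theorem 5.* Let $i,j$ attain $R$. Choose the prior on these two points that gives each posterior probability $1/2$ under $\nu$. Let $v_\ell$ be the probability that the flattened chain started at $\ell$ hits $i$ before $j$, with $v_i=1$ and $v_j=0$. Then $\mathcal E(v)=1/R$.

Put $h=h_v\in[0,1]$ and $\nu'=e^h\nu$. We have $\pi_i(h)=1-Q_{ij}\ge1-1/R$ and $\pi_j(h)=Q_{ji}\le1/R$. The posterior log-odds of $i$ under $\nu'$ are therefore
$$\log\pi_i(e^h)-\log\pi_j(e^h)\ \ge\ \pi_i(h)-(e-1)\pi_j(h)\ \ge\ 1-e/R .$$
For $R\ge50$, the posterior probability of $i$ under $\nu'$ exceeds $0.72$.

On the other hand, $e^x-1-x\le x^2$ on $[-1,1]$, so
$$\mathrm{KL}(\pi_\ell\,\|\,\pi'_\ell)=\log\pi_\ell(e^{h-v_\ell})-\pi_\ell(h-v_\ell)\le\pi_\ell\big((h-v_\ell)^2\big).$$
By the chain rule, data processing and (11), the relative entropy between the two output laws is at most $\sum_\ell N_\ell\,\mathrm{KL}(\pi_\ell\|\pi'_\ell)\le1/R$. By Pinsker's inequality they are within $0.1$ in total variation. The two targets differ by more than $0.22$, so one of the two errors exceeds $0.06$. ∎
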